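# The Minimal Forecast Horizon of a Random Dynamic Program

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecast horizon is a period beyond which no data can change the optimal immediate decision. We find the asymptotic length of the minimal forecast horizon for a deterministic dynamic program with $N$ states per period, all transitions feasible, and i.i.d. exponential transition costs. Let $\alpha$ be the discount factor. If $\ln(1/\alpha)\ln^3N\to\theta<\infty$, the horizon is asymptotic in probability to $\ln^3N\,\ln\ln N/\gamma(\theta)$, where $\gamma(\theta)$ is given by an Airy eigenfunction. This includes the undiscounted case, where $\gamma(0)=\pi^2$. If $\alpha<1$ is fixed, the horizon is asymptotic to $\sqrt{2\ln N/\ln(1/\alpha)}$. Both laws extend to i.i.d. nonnegative costs whose density is Lipschitz near zero and positive at zero. Discount factors between the two regimes are not treated.

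## 1 Introduction

Lortz [12] shows, under finiteness and reachability assumptions, that an optimal first decision can be found from finitely many data exactly when the optimal solutions coalesce. His Algorithm 5.3 stops once the best paths to all states of some period share a first decision. This settles whether the algorithm stops, but a planner who pays for each period of forecast also needs to know when. Lortz observes that randomly generated problems stop early, and he studies the dependence on the number of states for asset selling.

We answer the question for the basic random instance of his general model, with $N$ fully connected states per period and i.i.d. exponential costs. Theorem 5.4 shows that when $\ln(1/\alpha)\ln^3N\to\theta<\infty$, the minimal forecast horizon is

$$(1+o(1))\,\frac{\ln^3N\,\ln\ln N}{\gamma(\theta)}$$

in probability. Here $\gamma(0)=\pi^2$ and $\gamma(\theta)>\theta$. Thus, even without discounting, competition among paths acts like an interest rate of $\pi^2/\ln^3N$. The same lookahead is needed for a decision in any later period. For fixed $\alpha<1$, Theorem 3.1 gives the much shorter horizon $\sqrt{2\ln N/\ln(1/\alpha)}$.

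### 1.1 Literature Review

Existence of forecast horizons is studied by Bean and Smith [1] and by Lortz et al. [12, 13]. Chand et al. [6] bound the horizon for lot sizing with constant initial demand. Numerical evidence that horizons are short appears in Lundin and Morton [14] and in Federgruen and Tzur [10].

Without discounting, our recursion is the mean-field directed polymer of Brunet and Derrida [3]. Brunet et al. [4, 5] predicted that a fixed number of optimal paths merge on the time scale $\ln^3N$, following the Bolthausen–Sznitman coalescent. They found numerically that all $N$ paths take longer [5]. That coalescent needs time about $\ln\ln k$ to merge $k$ lines [11], which suggests the form of our undiscounted law. A limit theorem for a fixed number of paths cannot imply the law, however, because one exceptional path among $N$ defeats a forecast horizon.

Comets et al. [7] and Cortines [8] treat Gumbel weights, for which the model is exactly solvable and the time scale is different. Berestycki et al. [2] and Maillard [15] prove results on the $\ln^3N$ scale for branching Brownian motion with absorption or selection. From [2, 4, 15] we borrow two ideas: comparison with a process killed outside a moving strip, and mergers caused by a rare particle far ahead of the rest. Airy functions arise for a related reason in [16]. Our random walk estimates start from Ding et al. [9]. We know of no earlier theorem giving the merging time of all $N$ paths in this model, with or without discounting.

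### 1.2 Overview of Approach

Section 2 defines the model, and §3 treats a fixed discount factor. Section 4 locates the costs of the $N$ best paths to within $O(\ln\ln N)$. In §5 we show that a group of paths that falls behind sees its deficit grow exponentially at rate $\gamma(\theta)/\ln^3N$, and dies when the deficit has order $\ln N$. This reduces $N$ paths to a power of $\ln N$ and produces the constant. A separate argument merges the remaining paths in negligible time. Two technical lemmas are proved in the appendices.

## 2 Model and Assumptions

Period 0 has one state, and each later period has $N$ states. Moving from state $i$ in period $t$ to state $j$ in period $t+1$ costs $\alpha^tc_t(i,j)$, where $0<\alpha\le1$.

**Assumption 2.1.** The $c_t(i,j)$ are i.i.d. exponential. Their scale does not affect decisions, and we take the mean to be $eN$.

**Definition 2.1.** Period $T\ge m$ is a *forecast horizon for the first $m$ decisions* if one sequence of $m$ decisions begins an optimal solution of every problem of length at least $T$ whose costs are nonnegative and agree with $c_0,\dots,c_{T-1}$. Infinite length is allowed when the optimal cost is finite. We write $m+H_m$ for the least such $T$.

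Almost surely each state has a unique best path leading to it. The earlier states on that path are its *ancestors*, and the last of them is its *parent*. The following is the stopping rule of [12].

**Lemma 2.1.** *Almost surely, $T$ is a forecast horizon for the first $m$ decisions if and only if the best paths to all states of period $T$ agree through period $m$.*

*Proof.* An optimal solution follows the best path to its state in period $T$. Conversely, any state of period $T$ can be forced by making all arcs out of the other states expensive. □

Throughout,

$$L=\ln N,\quad \ell=\ln L,\quad n=\lceil4L^2\rceil,\quad \epsilon=\ln(1/\alpha),\quad \lambda=e^\epsilon .$$

The letters $c,C$ denote positive constants independent of $N$, and $\asymp$ means equality up to such factors. We take $N$ large, and "whp" means with probability tending to one.

## 3 A Fixed Discount Factor

**Theorem 3.1.** *Under Assumption 2.1, if $\alpha\in(0,1)$ is fixed, then $H_1/\sqrt{2L/\epsilon}\to1$ in probability.*

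*Proof.* Fix $\eta\in(0,1)$, and first let $T=\lfloor(1-\eta)\sqrt{2L/\epsilon}\rfloor$. The expected number of paths to period $t\le T$ with cost at most $L$ is at most $\prod_{s<t}L\lambda^s\le N^{1-\eta}$.

Continue each of the two cheapest first arcs greedily, always taking the cheapest outgoing arc. Both paths have bounded expected cost, so whp both cost at most $L$. Suppose one of them first fails to be a best path at state $j$ in period $t+1\le T$. Then some other state $i$ of period $t$ is reachable at cost at most $L$ and has $c_t(i,j)\le L\lambda^t$. The choice of $j$ does not involve the arcs out of $i$, so this has probability at most $N^{-\eta}$. Hence whp both greedy paths are best paths through period $T$, and $T$ is not a forecast horizon.

Now let $T=\lceil(1+\eta)\sqrt{2L/\epsilon}\rceil$ and $t_0=\lfloor L^{1/4}\rfloor$. Take a cheapest path of length $t_0$. Condition on its first arc and on all costs after period 0. By memorylessness, each other first decision comes within $1/L$ of its cost with probability at most $1/(NL)$. So whp none does.

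From the end of this path, use only arcs of discounted cost at most $L^{-2}$, and let $k_t$ be the number of states reached in period $t$. Each state of period $t+1$ is reached independently with probability $1-\exp(-k_t\lambda^t/(eNL^2))$. Chernoff's bound gives, whp,

$$k_{t+1}\ge\min\{k_t\lambda^t/(12L^2),\,N/4\}\qquad(t_0\le t<T).$$

The product of the factors $\lambda^t/(12L^2)$ over $t_0\le t<T-1$ is $\exp((1+\eta)^2L-o(L))$. Thus $k_{T-1}\ge N/4$, and then whp $k_T=N$. The added cost is at most $T/L^2<1/L$, so all best paths to period $T$ have the same first decision. □

## 4 The Costs of the Best Paths

**Assumption 4.1.** From now on $\alpha$ may depend on $N$, and $\epsilon L^3\to\theta\in[0,\infty)$.

For $\vartheta\ge0$, let $\psi_\vartheta$ be the positive solution of

$$-\tfrac12\psi''+\vartheta u\psi=E(\vartheta)\psi\ \text{ on }[0,1],\qquad\psi(0)=\psi(1)=0,\qquad\int_0^1\psi^2=1 .$$

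Define

$$\gamma(\vartheta)=\tfrac12\psi_\vartheta'(0)^2,\qquad\mu(h)=h^{-2}E(\epsilon h^3),$$

and abbreviate $\gamma=\gamma(\theta)$. Since $\psi_0=\sqrt2\sin\pi u$, we have $\gamma(0)=\pi^2$.

Multiply the equation in turn by $\psi'$, $u\psi'$ and $\psi$, integrate, and use $E'=\int u\psi^2$. This gives

$$\gamma(\vartheta)-\vartheta=\tfrac12\psi_\vartheta'(1)^2=2E-3\vartheta E'>0 .$$

Hence $-h^3\mu'(h)=\gamma(\epsilon h^3)-\epsilon h^3$, and so

$$\mu(L-x)-\mu(L)\ \begin{cases}=(\gamma-\theta+o(1))\,xL^{-3},&|x|\le2L/\ell,\\ \ge cxL^{-3},&0\le x\le L/2.\end{cases}\tag{1}$$

### 4.1 Scores, Frames and Families

Give the initial state the *score* 0, give absent states the score $-\infty$, and set

$$Y_{t+1}(j)=\max_i\{\lambda Y_t(i)+1-c_t(i,j)\},\qquad F_t=\ln\sum_ie^{Y_t(i)} .$$

A score is a constant minus $\lambda^{t-1}$ times the cost of the best path, so the maximizer is the parent. The scores form a Markov chain. Our estimates hold from any starting scores that are not all $-\infty$, and we often restart the clock. We write $\mathbb E_t$ for expectation given the past up to period $t$.

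Call $i$ *eligible* for $j$ if $\lambda Y_t(i)+1>Y_{t+1}(j)$. Given the past, the pairs (score, parent) are i.i.d. over $j$, and their density is the same for all eligible parents. Therefore:

**(P)** Given all the scores, the parents are independent, each uniform on the eligible states.

A *frame* is a sequence of origins $b_{t+1}=\lambda b_t-\delta$, with $0\le\delta=O(L^{-2})$. The *position* of a state in the frame is

$$X_t(i)=\epsilon^{-1}\ln\Bigl(1+\frac{(\lambda-1)(Y_t(i)-b_t)}{1+\delta}\Bigr).$$

It is $-\infty$ if the argument is not positive, and it is defined by continuity if $\epsilon=0$. Within $O(L)$ of the origin, $X_t=Y_t-b_t+O(1/L)$. We use a frame only while all positions are at most $O(L)$. Put

$$R_t(x)=\#\{i:X_t(i)>x\},\qquad r_t(x)=e^xR_t(x),\qquad Z_t=\sum_ie^{X_t(i)}=\int r_t .$$

Frames turn discounting into a small potential. An arc of cost zero raises the position by exactly 1. By a change of variables, the pair (position $x$, parent $i$) in period $t+1$ has density

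$$(eN)^{-1}\kappa(x)G_t(x)\mathbf 1\{x<X_t(i)+1\},$$

where

$$\kappa(x)=\frac{(1+\delta)\epsilon}{\lambda-1}e^{\epsilon x}=e^{\delta+\epsilon x+O(L^{-3})},\qquad G_t=e^{-\mathcal AR_t/N},\qquad\mathcal AR(x)=\frac1e\int_{x-1}^\infty\kappa(z+1)R(z)\,dz .$$

Here $G_t$ is the distribution function of a new position. For $|x|,|x_0|=O(L)$,

$$\begin{aligned}G_t(x)&\ge1-L^{-5}&&\text{if }x\ge\ln Z_t-L+6\ell,\\ G_t(x)&\le e^{-(x_0-x)/9}&&\text{if }x\le x_0\text{ and }R_t(x_0)\ge N/3 .\end{aligned}\tag{2}$$

A *family* is a system of weights $f_t(j)\in[0,1]$ updated in one of two ways. Either each state copies the weight of its parent, or each state takes the average weight of its eligible states. The first rule tracks descendants, and by (P) the second tracks conditional probabilities of descent. Let $R^f,r^f,Z^f$ be the weighted versions of $R,r,Z$. Under either rule,

$$\mathbb E_t\,r^f_{t+1}(x)=\int q(x,z)\,G_t(z+1)\,r_t^f(z)\,dz,\qquad q(x,z)=e^{x-z-1}\kappa(z+1)\mathbf 1\{z>x-1\}.\tag{3}$$

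If members are removed on landing in a set, $G_t$ is replaced by zero on that set. Apart from the factor $\kappa$, the kernel $q$ is that of a random walk with steps $\xi=\mathrm{Exp}(1)-1$.

When a hypothesis is checked period by period, expectations are taken with the process set to zero after its first failure.

### 4.2 Growth and Decay in a Strip

A *strip* is an interval $I$ of length between $L/4$ and $2L$ that lies within $O(L)$ of the origin. Let $\phi_I(x)=1+\operatorname{dist}(x,\partial I)$, and let $q^I_t$ be the $t$-step kernel of $q$ restricted to $I$. The *critical frame of width $h$* has $\delta=\mu(h)$ and strip $[-h,0]$. The pair $(I,T)$ is *admissible* if $T=O(n)$, or if $I$ is the strip of a critical frame and $T\le L^3$.

**Lemma 4.1.** *For admissible $(I,T)$ and $x,z\in I$,*

$$q_t^I(x,z)\asymp\phi_I(x)\phi_I(z)L^{-3}\quad(n\le t\le T),\qquad\int_Iq^I_t(x,z)\,dz\le C\quad(t\le T).$$

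*Also $q_t^I(x,z)\le C\phi_I(x)\phi_I(z)t^{-3/2}$ for $1\le t=O(n)$.*

The proof is in Appendix A.

**Lemma 4.2.** *(a) For a given family and period, with probability at least $1-e^{-L}$,*

$$|R^f_{t+1}(x)-\mathbb E_tR^f_{t+1}(x)|\le L^{-5}\,\mathbb E_tR^f_{t+1}(x)+L^8\quad\text{for all }x .$$

*(b) Fix $K$, and suppose $k\ge1$ states lie above $x=O(L)$. With probability at least $1-L^{-18}$, after $\lceil2K\ell\rceil$ periods at least $\min(kL^K,N/3)$ states lie above $x-C\ell$. The same holds for the descendants of the $k$ states, provided $G_t(x-C\ell)\ge1/2$ throughout.*

*Proof.* For (a), apply Bernstein's inequality at one level for each integer value of the mean, and interpolate by monotonicity.

For (b), the mean count above $x-y$ in the next period is at least $\min\{(y+1)k/6,\,3N/4\}$. Take $y=1000\ell$ in the first period and $y=29$ afterwards. By Chernoff's bound, each period at least doubles the count, up to $N/3$, except with probability $L^{-20}$. □

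We use (a) for only $L^{O(1)}$ families and periods, and assume from now on that it holds for all of them.

**Lemma 4.3.** *Let $(I,T)$ be admissible, let $g=\max I$, and let $0\le v\le r_0^f$ on $I$. Suppose either that $G_t\ge1-L^{-5}$ on $I$ for $t<T$, or that $f\equiv1$ and $\sup v\le NL^{-6}e^{\min I}$. Then*

$$r^f_t(x)\ge\tfrac12\int_Iq_t^I(x,z)v(z)\,dz-L^{12}e^g\qquad(x\in I,\ t\le T).$$

*Proof.* Put $v_0=v$ and

$$v_{t+1}(x)=\Bigl((1-2L^{-5})\int_Iq(x,z)v_t(z)\,dz-L^8e^g\Bigr)_+ .$$

We claim that $r_t^f\ge v_t$ on $I$. In the first case this follows by induction from (3) and Lemma 4.2(a). In the second case $v_t\le C\sup v$ by Lemma 4.1. The same induction then works, because $\mathbb E_tR_{t+1}=N(1-e^{-\mathcal AR_t/N})$, and $N(1-e^{-y/N})$ is increasing and at least $(1-L^{-5})y$ for $y\le NL^{-5}$. Unroll the recursion and use Lemma 4.1 to sum the errors. □

**Lemma 4.4.** *In the critical frame of width $h$, follow a set of states and their descendants, removing each member whose position is positive. Let $Z^*$ be the value of $Z_0^f$ before any removal. Suppose $R_t(-h+91\ell)\ge N/3$ for $t<T\le L^3$. Then $\mathbb EZ_t^f\le CLZ^*+1/N$ for $t\le T$, and the expected number of removals is at most $CL^3Z^*$.*

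*Proof.* Let $\bar r_t=\mathbb Er_t^f$ and $U=\max_{t\le T}\sup\bar r_t<\infty$. By (2), $G_t(z+1)\le L^{-10}$ for $z\le-h$. So (3) gives, for every $x\le0$,

$$\bar r_{t+1}(x)\le\int_{-h}^0q(x,z)\bar r_t(z)\,dz+2L^{-10}U .$$

Since $\bar r_0\le Z^*$, Lemma 4.1 gives $\bar r_t\le CZ^*+CL^{-7}U$ on the strip. The display extends this bound below the strip. Hence $U\le CZ^*$.

The expected number of removals in a period is at most $2U$, and there are at most $Z^*$ at the start. Finally, $\mathbb EZ^f_t\le2LU+\int_{-\infty}^{-2L}Ne^x\,dx$. □

### 4.3 Motion of the Scores

Let $\langle t\rangle=1+\lambda+\dots+\lambda^{t-1}$ and $\Phi_t(y)=\lambda^ty-\mu(L)\langle t\rangle$. For $t=O(n)$ we have $\Phi_t(y)=\lambda^ty+O(1)$.

**Proposition 4.5.** *There are constants $\tau_0,C_0$ such that, with $\sigma=C_0\ell$, the following holds from any starting scores with probability at least $1-L^{-5}$. For all $t\le t'\le L^4$ with $t'-t\le\tau_0L^3$:*

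*(a) $F_{t'}\le\Phi_{t'-t}(F_t)+\sigma$. If $t\ge2n$, also $F_{t'}\ge\Phi_{t'-t}(F_t)-\sigma$.*

*(b) If $t\ge2n$ and $y\ge0$, at least $\min(e^y,N/3)$ scores exceed $F_t-\sigma-y$.*

*(c) If $t>2n$, all scores exceed $F_t-30L$.*

*Proof.* We prove a lower and an upper estimate, each failing with probability at most $L^{-10}$.

*Lower estimate.* We claim that for $2n\le t\le L^3$ and $y\ge0$,

$$\text{at least }\min(e^y,N/3)\text{ scores exceed }\Phi_t(F_0)-C\ell-y.\tag{4}$$

Take a frame with $b_0=F_0$. Then $r_0$ has integral $\asymp1$ over $[-2L,1]$. So there is a level $y_0$ exceeded by $k\ge1$ scores, with $y_0+\ln k\ge F_0-2\ell$. By Lemma 4.2(b), at a time $s=O(\ell)$ there are at least $k'=\min(kL^{20},NL^{-7})$ scores above a level $y'$ with $y'+\ln k'\ge\Phi_s(F_0)-C\ell$.

Start the critical frame of width $h=L-26\ell$ at $b_s=y'+\ln k'-20\ell$. Then $r_s\ge e^{-3}L^{20}$ on a unit interval of the strip. The second case of Lemma 4.3, with Lemma 4.1, gives $r_t\ge1$ on the strip for $s+n\le t\le L^3$. By (1), $b_t\ge\Phi_t(F_0)-C\ell$. In particular $NL^{-26}$ states lie above $-h$, and Lemma 4.2(b) raises this number to $N/3$ at the price of $C\ell$ in level. This proves (4).

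*Upper estimate.* We claim that

$$F_t\le\Phi_t(F_0)+C\ell\qquad(t\le\tau_0L^3).\tag{5}$$

In the frame with $b_0=F_0$ and $\delta=0$, we have $\mathbb E_tZ_{t+1}\le(1+CL^{-2})Z_t$ until a position exceeds $L$. The maximal inequality gives (5) for $t\le2n$, with $C=12$.

Now start the critical frame of width $L+x$ at $b_{2n}=\Phi_{2n}(F_0)+30\ell$. By (1), we can fix $\tau_0\le1/2$ so that $(\mu(L)-\mu(L+x))\langle t\rangle\le x/2$ for $t\le\tau_0L^3$ and $0\le x=O(\ell)$. If $x$ is a large multiple of $\ell$, then (4) supplies the hypothesis of Lemma 4.4. Apply that lemma to all states, with $Z^*\le CL^{-18}$. By Markov's inequality, except with probability $L^{-12}$, no state is removed and $Z_t\le1$ throughout. This proves (5).

Apply (4) and (5) from every starting period up to $L^4$. The upper bound in (a) is (5). The lower bound and (b) follow from (4) and (5) started at $t-2n$. By (b) and (2), each score violates (c) with probability at most $N^{-3}$. □

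## 5 Coalescence of the Best Paths

We divide time into blocks of length $B=\lfloor\tau L^3\rfloor$, where $\tau\le\tau_0$ is a small constant. If a critical frame of width $L-x$ starts at $b_0=F_0-D$, then

$$b_t=\Phi_t(F_0)-\lambda^tD-(\mu(L-x)-\mu(L))\langle t\rangle.\tag{6}$$

When $x\approx D$, discounting contributes $\theta$ to the growth rate of the deficit $D$, and the narrower strip contributes $\gamma-\theta$.

### 5.1 Survival of Two Decisions

**Proposition 5.1.** *For every $\eta>0$ and every sequence $m=m_N\ge1$, whp $H_m\ge(1-\eta)L^3\ell/\gamma$.*

*Proof.* Since $m+H_m\ge1+H_1$, it suffices to treat $m=1$ and $m>2n$. Apply Proposition 4.5 from period 0 or from period $m-2n$, respectively. Whp two states of period $m$ have scores above $F_m-C\ell$. For $m>2n$ this is part (b). For $m=1$ it holds because the two cheapest first arcs whp cost less than $\ell$.

Follow the descendants of these two states. By Lemma 4.2(b), (2) and Proposition 4.5(a), after $O(\ell)$ periods each family has $L^{20}$ members within $J\ell$ of $F$, for any large constant $J$.

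Suppose that a block starts at time 0 and each family has $L^{20}$ scores above $F_0-D$, where $J\ell\le D\le L/\ell$. Put $D'=(1+(1+\eta)\gamma\tau)D$, and start the critical frame of width $L-D'$ at $b_0=F_0-D-1$. By (1), (6) and Proposition 4.5(a), for $t\le B$,

$$F_t-b_t\le\sigma+(1+\gamma\tau+O(\tau^2)+o(1))D\le D'-7\ell .$$

The last inequality holds if $\tau$ is small and then $J$ is large. So $G_t\ge1-L^{-5}$ on the strip, by (2).

For each family, $r_0^f\ge L^{20}/e$ on $[-1,0]$. Lemmas 4.1 and 4.3 give $r_B^f\ge L^{16}$ on the strip. Hence $L^{20}$ members lie above position $-4\ell$, and their scores exceed $F_B-D'$.

This step can be repeated until $D$ exceeds $L/\ell$, which takes at least $(1-o(1))\ell/((1+\eta)\gamma\tau)$ blocks. Both families are alive throughout, so Lemma 2.1 gives the claim. □

### 5.2 Reduction to Few Ancestors

**Proposition 5.2.** *For every $\eta>0$ there is a $C$ with the following property. From any starting scores, and for $2n\le T_1\le L^4/2$, whp the states of period $T_1+\lceil(1+\eta)L^3\ell/\gamma\rceil$ have at most $L^C$ ancestors in period $T_1$.*

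*Proof.* Start at $T_1$ with the family of all states. We remove members block by block until none remain. Fix small $\eta'$ and $\tau$, and then a large $J$. At the start of each block we maintain

$$\sum_{i\text{ in the family}}e^{Y(i)}\le L^Je^{F-D},\tag{7}$$

beginning with $D=J\ell$.

Take $x=\min\{(1-\eta')D,\,L/2\}$, and start the critical frame of width $L-x$ at $b_0=F_0-D$. By (6) and Proposition 4.5(a), $b_t\le F_t+\sigma-D$. For large $J$ we have $x\le D-2\sigma-92\ell$, so Proposition 4.5(b) supplies the hypothesis of Lemma 4.4. Also $Z^*\le2L^J$.

Except with probability $C/L$, the block therefore has at most $L^{J+4}$ removals and ends with $Z_B^f\le L^{J+2}$. Then (7) holds at its end with

$$D'=\lambda^BD+(\mu(L-x)-\mu(L))B-\sigma-3\ell .$$

By (1), $D'\ge(1+(1-2\eta')\gamma\tau)D$ while $D\le L/\ell$. After that, $D'\ge D+c\min(D,L)$. So $D$ exceeds $31L$ after at most

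$$\frac{\ell}{\ln(1+(1-2\eta')\gamma\tau)}+O(\ln\ell)$$

blocks. For small $\eta'$ and $\tau$ this fits in the stated time.

By (7) and Proposition 4.5(c), the family is then empty. Every later best path passes through a removed state. There are at most $L^{J+5}$ removed states, and each has one ancestor in period $T_1$. □

### 5.3 The Minimal Forecast Horizon

Deficits smaller than $\sigma$ are invisible to Proposition 4.5, so the remaining ancestors need a different argument. The next lemma says that a short window occasionally contains a state that attracts every later path.

**Lemma 5.3.** *There are constants $J_1,c_0$ with the following property. Let $w=J_1n$. From any starting scores one can choose $t_1<w$, depending only on those scores, as follows. Let $Q$ denote conditional probability given the scores through period $w$ and the parents through period $t_1$. Put*

$$p=\max_u\min_jQ(u\text{ is an ancestor of }j),$$

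*where $u$ ranges over the states of periods $0,\dots,t_1$ and $j$ over those of period $w$. Then for each fixed $a\ge0$ and all large $N$,*

$$\mathbb P(p\ge c_0e^{-a})\ge c_0e^a/L .$$

The proof is in Appendix B. We can now prove the main result.

**Theorem 5.4.** *Under Assumptions 2.1 and 4.1, for every sequence $m=m_N\ge1$,*

$$\frac{H_m}{\ln^3N\,\ln\ln N}\longrightarrow\frac1{\gamma(\theta)}\quad\text{in probability.}$$

*In particular, the limit is $1/\pi^2$ when $\alpha=1$.*

*Proof.* The lower bound is Proposition 5.1. For the upper bound, fix $\eta>0$. Starting in period $m$, lay out two phases, each made of $\lfloor\eta L^3\ell/w\rfloor$ windows of length $w$. Let $T_1$ be the end of the second phase, and let $T=T_1+\lceil(1+\eta)L^3\ell/\gamma\rceil$. By Proposition 5.2, started in period $m$, whp the states of period $T$ have at most $L^C$ ancestors in period $T_1$.

Condition on all scores, on the parents after $T_1$, and in each window on the parents through its time $t_1$. By (P), the remaining parents are independent. We reveal them backwards in time.

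Let $K+1$ and $K'+1$ be the numbers of ancestors at the end and at the start of a window. Each of the $K+1$ descends from the maximizing state $u$ with probability at least $p$. So, given $K$,

$$\mathbb EK'\le(1-p)K+1.\tag{8}$$

Two ancestral lines move independently until they meet. Hence $\mathbb EK'\le K-p^2$ when $K\ge1$. Using (8) when $Kp\ge2$, and this bound otherwise, we get

$$\mathbb EK'\le(1-p^3/2)K.\tag{9}$$

Fix an integer $a$, and put $p_0=c_0e^{-a}$ and $\bar p=p\mathbf 1\{p\ge p_0\}$. By (8) and $K'\le K$,

$$\mathbb EK'-1/p_0\le(1-\bar p)(K-1/p_0).$$

Apply Lemma 5.3 with the values $0,1,\dots,a-1$. It shows that the mean of $\bar p$, given the past before its window, is at least $c_0^2a/(2L)$. So the product of the factors $1-\bar p$ over the second phase has mean at most $L^{-c\eta a}$. Choose $a$ large enough that this product is whp at most $L^{-C}$. Then whp the conditional mean of $K$ at the start of the second phase is at most $1/p_0+1$.

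By Lemma 5.3 with $a=0$, the product of the factors $1-p^3/2$ over the first phase has mean at most $L^{-c\eta}$. So (9) gives $K=0$ in period $m$, whp. By Lemma 2.1, whp

$$H_m\le\bigl(2\eta+(1+\eta)/\gamma\bigr)L^3\ell+1 .$$

Since $\eta$ is arbitrary, the theorem follows. □

**Corollary 5.5.** *Theorem 3.1, and Theorem 5.4 with $m=1$, also hold for i.i.d. nonnegative costs with a fixed density that is Lipschitz on an interval $[0,x_0]$ and positive at 0. Uniform costs on $[0,1]$ are an example.*

*Proof.* Scale the costs so that the density at 0 is $1/(eN)$, and replace costs above $K=N^{1/10}$ by infinity. The squared Hellinger distance between this censored law and the censored exponential law is $O((K/N)^3)$. There are at most $N^2L^4$ relevant arcs, so the two censored problems can be coupled to agree whp.

At each horizon $T$ used in the two proofs, $\alpha^{-T}=N^{o(1)}$. In Theorem 3.1 the best paths that decide the matter cost at most $L$ whp. In Theorem 5.4 all best paths cost $L^{O(1)}$, by (4) and Proposition 4.5(a) and (c). A path through a censored arc costs more than $K\alpha^T$, so it cannot compete with them in either problem. □

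## 6 Conclusions

For a fully connected dynamic program with i.i.d. exponential costs, we found the first-order asymptotics of the minimal forecast horizon in two regimes. With a fixed discount factor, the horizon is the time needed to reach every state cheaply. With interest rates of order $\ln^{-3}N$ or less, it is the time needed for a small cost disadvantage to become fatal, and it stays polylogarithmic in $N$ even at zero interest. In both regimes the ratio of the horizon to a deterministic quantity tends to one.

We have not treated the range in which $\ln(1/\alpha)\to0$ and $\ln(1/\alpha)\ln^3N\to\infty$. Nor do the results cover models with dependent arc costs, such as lot sizing.

## Appendix A: Proof of Lemma 4.1

Let $p_t^I$ be the transition density of the walk with steps $\xi$, killed outside an interval $I$ of large length $h$. Write $\phi=\phi_I$. Ding, Sun and Wilson [9, Lemmas 3.4 and 3.7, equation (8)] prove that, uniformly in $x,z\in I$,

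$$p_t^I(x,z)\le C\phi(x)\phi(z)t^{-3/2},\qquad p^I_t(x,z)\asymp\Lambda^t\phi(x)\phi(z)h^{-3}\quad(t\ge h^2),$$

where $\ln\Lambda=-\pi^2/(2h^2)+O(h^{-3})$. On a strip $\kappa=1+O(L^{-2})$, so $q^I_t\asymp p_t^I$ for $t=O(n)$. This proves the lemma for such $t$.

Now take the critical frame, with $I=[-h,0]$, and put $\varphi(x)=h\,\psi_{\epsilon h^3}(-x/h)$. Then

$$\tfrac12\varphi''+(\epsilon x+\mu(h))\varphi=0,\qquad|\varphi^{(k)}|\le CL^{1-k}\quad(0\le k\le3).$$

Extend $\varphi$ to the line with the same bounds. Taylor's formula gives

$$\int_Iq(x,z)\varphi(z)\,dz=\varphi(x)+O\bigl(L^{-2}+e^{-\phi(x)}\bigr)\qquad(x\in I),$$

where the last error term accounts for steps that leave $I$.

Fix $x$ and let $m_t=\int_Iq_t^I(x,z)\varphi(z)\,dz$. For $t\ge n$, apply the short-time estimate to the last $n$ steps. It shows that $q_t^I(x,\cdot)$ is comparable to a multiple of $\phi$. Since $\int\phi\varphi\asymp L^3$, this means $q_t^I(x,z)\asymp m_t\phi(z)L^{-3}$. Hence

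$$|m_{t+1}-m_t|\le Cm_tL^{-3}\int_I\phi\,(L^{-2}+e^{-\phi})\le Cm_tL^{-3}.$$

So $m_t\asymp m_n\asymp\phi(x)$ for $n\le t\le L^3$. This gives the two-sided estimate, and integrating it gives the bound on total mass. □

## Appendix B: Proof of Lemma 5.3

Use the frame with $\delta=0$ and $b_{2n}=F_{2n}$. We work where Proposition 4.5 and Lemma 4.2(a) hold, and subtract their failure probability $O(L^{-5})$ at the end. For $2n\le t\le w$ we then have

$$|\ln Z_t|\le2\sigma,\qquad R_t(x)\ge\tfrac13\min(e^{-x-3\sigma},N)\ \text{ whenever }R_t(x)>0.\tag{10}$$

By (2), $G_t\ge1-L^{-5}$ on the inner strip $I_-=[-L+\ell^2,-\ell^2]$, and $G_t(-L-\ell^2)\le e^{-c\ell^2}$. Write $\phi_-=\phi_{I_-}$. Since $\sigma=O(\ell)$, errors of size $L^{O(1)}e^{-c\ell^2}$ are negligible below.

Consider an outer strip $I=[-L-\ell^2,g]$ with $|g|\le\ell^2$, and put $W_t=\int_Ir_t\phi_I$. Below $I$ we have $r_t(x)\le Ne^x\le e^{-\ell^2}$. So, under the hypothesis that no position exceeds $g$, (3) and Lemma 4.1 give

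$$\mathbb E_t\,r_{t+s}(x)\le CW_t\,\phi_I(x)L^{-3}+Ce^{-\ell^2}\qquad(x\in I,\ n\le s\le3n).\tag{11}$$

**Step 1. A period in which the middle carries a fixed share of $Z$.** Take $g=\ell^2$. By (10), $e^{-3\sigma}\le W_t\le L^3e^{2\sigma}$. So there is a constant $J_0$ such that $W_{t+n}\ge W_t/L$ for some $t\in\{3n,4n,\dots,J_0n\}$.

By (11) and Markov's inequality, whp for all these $t$ the set $\{\phi_I\le3\ell^2\}$ contributes at most $L^{-2}W_t$ to $W_{t+n}$. Hence whp there is a first multiple $s$ of $n$ in $[4n,(J_0+1)n]$ with $\int_{I_-}r_s\phi_-\ge W_s/4$.

Lemma 4.3 then gives $r_{s+n}\ge cW_s/L^2$ on $[-L/4,-L/8]$. By (11), $Z_{s+n}\le CW_s/L$ with conditional probability at least $1/2$. There are boundedly many values of $s$. So there is a time $t_0\le(J_0+2)n$, depending only on the starting scores, such that with probability at least $c$,

$$Z:=Z_{t_0}\in[e^{-2\sigma},e^{2\sigma}],\qquad r_{t_0}\ge cZ/L\ \text{ on }[-L/4,-L/8].\tag{12}$$

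Condition on a past that satisfies (12). Put

$$t_1=t_0+2n+1,\qquad T=t_1+3n,\qquad J_1=J_0+8,$$

$$g_0=\ln(LZ)-a,\qquad g=\ln(LZ)+\beta,$$

where $\beta$ is a large constant. From now on $I$ and $W$ refer to this $g$. No constant below depends on $a$.

**Step 2. A state with many descendants.** Regard each arc cost as the first point of a Poisson process of rate $1/(eN)$, and call every point an *offer*. The offers of a state at position $y$ form a Poisson process of intensity $\kappa(x)/e$ on $x<y+1$, with independent uniform destinations. The best offer at each destination becomes a state. Let the losing offers also reproduce, independently and by the same law. This embeds the states after $t_0$ in a branching random walk.

By (10), the number of offers above $-L/3$ made by states in one period has conditional mean at most $N^{1/3+o(1)}$. Except with probability $N^{-1/4}$, no two such offers in a period up to $t_1$ share a destination. Then every individual whose line stays above $-L/3$ is a state.

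Let $S$ be the walk with steps $-\xi$, started at $y$. For one individual at $y$ and a nonnegative function $\Psi$ of the line of descent, the Poisson mean formula gives

$$\mathbb E\sum_{\text{generation }k}e^{X}\Psi=e^y\,\mathbb E\Bigl[\Psi(S)\prod_{i=1}^k\kappa(S_i)\Bigr].$$

For $k\le6n$, the product is bounded above on paths below $O(L)$. It is also bounded below on paths within $O(L)$ of the origin.

Let $h\in\{g_0-1,g_0,g\}$ and $y\le h$. Let $V^h$ be the sum of $(1+h-X)e^X$ over the individuals of a fixed generation $k\le6n$ whose lines stay at or below $h$. Then

$$\mathbb P(\text{some line exceeds }h\text{ by generation }6n)\le Ce^{y-h},\qquad\mathbb EV^h\le C(1+h-y)e^y,\qquad\operatorname{Var}V^h\le Ce^{y+h}.\tag{13}$$

The first bound comes from stopping at the first crossing. The second is optional stopping, since the steps of $S$ are less than 1.

For the third, reveal one generation at a time and add the Poisson variances. With $\zeta$ the crossing time, this gives

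$$\operatorname{Var}V^h\le Ce^y\,\mathbb E\sum_{i<\zeta}(1+h-S_i)^2e^{S_i}.$$

By the central limit theorem, from within distance $d$ of $h$ the walk crosses in $C(1+d)^2$ steps with probability at least $c$. So its expected time within distance $d$ before crossing is at most $C(1+d)^2$, and the sum has mean at most $Ce^h$.

Now take an individual of period $t_0+1$ at $y\in[-L/5,-L/7]$, and let $k=2n$. Let $V'$ be the part of $V^{g_0}$ due to lines that stay above $-L/3$, visit $(g_0-1,g_0]$, and end in $[-L/4,-L/8]$.

By Donsker's theorem, $S$ enters $(g_0-1,g_0]$ within $n$ steps, without going below $-L/3$, with probability at least $c$. The killed density of $S$ is the transpose of the one in Appendix A. So the rest of the requirement is met with probability at least $c/L$. Together with (13), this yields

$$\mathbb EV'\ge ce^y,\qquad\mathbb P(V'>0)\le Ce^{y-g_0},\qquad\mathbb EV'^2\le Ce^{y+g_0}.$$

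For a small $c_1$, the first two bounds give $\mathbb E[V';\,V'\ge c_1e^{g_0}]\ge ce^y$. Cauchy–Schwarz then gives $\mathbb P(V'\ge c_1e^{g_0})\ge ce^{y-g_0}$.

The number of individuals of period $t_0+1$ that achieve $V'\ge c_1e^{g_0}$ is Poisson. By (12), its mean is at least

$$c\int_{-L/5}^{-L/7}r_{t_0}(y-1)\,e^{-g_0}\,dy\ge cZe^{-g_0}=ce^a/L .$$

Next sum (13), with $h=g$, over all states of period $t_0$. Some line exceeds $g$ by period $T$ with probability at most $Ce^{-\beta}/L$. The total $V^g$ in period $t_1$ has mean at most $CLZ$ and variance at most $Ce^\beta LZ^2$. By Chebyshev's inequality, it exceeds $(C+e^\beta)LZ$ with probability at most $Ce^{-\beta}/L$.

Fix $\beta$ so large that these two probabilities are much smaller than the bound $c/L$ just obtained for $a=0$. If no line exceeds $g$, then $W_{t_1}\le2V^g$. Thus, with probability at least $ce^a/L$, no position has exceeded $g$ by period $t_1$, and some state $u$ of period $t_0+1$ has descendants $f$ with

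$$\int_{I_-}r^f_{t_1}\phi_-\ge ce^{-a}LZ,\qquad W_{t_1}\le CLZ.\tag{14}$$

Condition on such a past. Continue $f$ by the averaging rule, so that $f_t(j)=Q(u\text{ is an ancestor of }j)$. We assume that no position exceeds $g$ through period $T$. The probability of that failure was bounded above and is subtracted at the end.

**Step 3. All states in the middle are attracted to $u$.** Let $\mathcal M=[-L+L^{0.9},-L^{0.9}]$. Take $x\in\mathcal M-1$ and $t_1+2n\le t\le T$. Lemma 4.3 and (14) give

$$r_t^f(x)\ge ce^{-a}Z\phi_-(x)L^{-2}.\tag{15}$$

We need a matching upper bound on $r_t$. On $[-L-\ell^2,-\ell^2]$, (10) gives $R_{s+1}\ge L^{14}$. So Lemma 4.2(a) gives $R_{s+1}\le(1+2L^{-5})\mathcal AR_s$ there. Iterate this inequality until the walk leaves that interval or reaches period $t_2=t_1+n$. The result is

$$r_t(x)\le CW_{t_2}\phi_I(x)L^{-3}+2\sum_{k=1}^{t-t_2}\int_{-\ell^2}^gq^I_k(x,z)\,r_{t-k}(z)\,dz+Ce^{-\ell^2}.$$

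In the sum, $q_k^I(x,z)\le L^{-3/2}$. For $k\ge L^{1.7}$ this follows from the last bound of Lemma 4.1. For smaller $k$, the gamma density of the unrestricted walk at distance $z-x\ge L^{0.9}/2$ is at most $e^{-cL^{0.1}}$.

By (11) and (14),

$$\mathbb EW_{t_2}\le CLZ,\qquad\mathbb E\sum_{s=t_2}^T\int_{-\ell^2}^gr_s\le C\ell^4Z .$$

So, except with probability $1/8$, we have $W_{t_2}\le CLZ$ and the last sum is at most $L^{0.1}Z$. Since $\phi_I(x)\asymp\phi_-(x)\ge cL^{0.9}$, it follows that

$$r_t(x)\le CZ\phi_-(x)L^{-2}$$

for all the stated $x$ and $t$ simultaneously.

A state at $y$ in period $t+1$ has weight $R_t^f(y-1)/R_t(y-1)$. By (15), every state in $\mathcal M$ during the periods $t_1+2n+1,\dots,T$ therefore has weight at least $ce^{-a}$.

**Step 4. Every ancestral line is likely to visit the middle.** Let $f'$ equal 1 in period $t_1+2n$. Update it by averaging, and set it to zero on $\mathcal M$. Then $f'_T(j)$ is the $Q$-probability that the line of $j$ avoids $\mathcal M$ during the periods of Step 3.

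In (3), each step of the walk carries a factor at most $1/2$, apart from $\kappa$, unless $z+1$ lies in $[-L-\ell^2,\ell^2+1]\setminus\mathcal M$. This set has measure at most $3L^{0.9}$. By the local limit theorem, after $CL^{1.8}$ steps from any point the walk lies in it with probability at most $1/2$. Therefore

$$\mathbb Er^{f'}_{T-1}\le Ce^{2\sigma}e^{-cL^{0.2}}\quad\text{everywhere.}$$

Integrating, and using $r(x)\le Ne^x$ below $-2L$, we get $Z^{f'}_{T-1}\le e^{-\ell^3}$ whp. Also, whp only $o(N)$ states of period $T-1$ lie at or below $-L-\ell^2$.

Compare these bounds with (10), treating $x\ge-L-\ell^2$ and $x<-L-\ell^2$ separately. They give $R^{f'}_{T-1}(x)\le\frac12R_{T-1}(x)$ for all $x$. So $f'_T(j)\le1/2$ for every $j$.

**Conclusion.** By (P), an ancestral line is a Markov chain under $Q$. Stop it at its first visit to $\mathcal M$. Steps 3 and 4 give $f_T(j)\ge ce^{-a}/2$ for every $j$. Further averaging cannot decrease $\min_jf_t(j)$, so $p\ge ce^{-a}/2$.

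Given (14), Steps 3 and 4 fail with probability at most $1/4$. Combining this with Steps 1 and 2, the overall probability of success is at least

$$c\bigl(ce^a-Ce^{-\beta}\bigr)/L-O(L^{-5}),$$

where these constants do not depend on $\beta$. By the choice of $\beta$, this is at least $c_0e^a/L$ for a suitable $c_0$. □
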